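# THE OPTIMAL MEAN COMPLEXITY OF STATISTICAL HEURISTIC SEARCH IN A UNIFORM TREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of finding the unique goal of a uniform $m$-ary tree of depth $N$ by statistical heuristic search. The observations of a subtree are independent and repeatable, with a known law $P$ if the subtree contains the goal and a known law $Q$ otherwise. The log-likelihood ratio has finite second moments, and the goal is recognized when tested. Let $D$ be the Kullback-Leibler divergence $D(P\|Q)$, and let $\kappa$ be the mean number of mistakes in Feldman's two-armed bandit with laws $P,Q$. We prove four results.

(1) A backtracking algorithm, BSA*, finds the goal with probability one. Its mean complexity is at most $1+\big((m-1)\kappa+\frac{2\ln m}{D}+O(1)\big)N$, where the $O(1)$ is bounded independently of $m$ and $N$.

(2) As $N\to\infty$, no algorithm that finds the goal with probability one can improve the term $(m-1)\kappa$ or the term $\frac{2\ln m}{D}$.

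(3) For every fixed $m$ and error probability $\alpha<1$, the least mean complexity is asymptotic to $(1-\alpha)cN$, where $c=(m-1)\kappa+\frac{2\ln m}{D}+O(1)$.

(4) For every fixed $m$ and zero error probability, the least mean number of steps off the solution path is asymptotic to exactly $(m-1)\kappa N$.

Thus the $CN^2$ bound for SA*, and the later $O(N)$ bounds, are replaced by a bound whose coefficient is optimal up to a bounded additive term.

## 1. INTRODUCTION

Zhang and Zhang [1] introduced sequential testing into heuristic search and obtained mean complexity $CN^2$ with a prescribed error probability. Later work [2]-[6] lowered the order to $N\ln N$ and then to $N$, but left the best coefficient of $N$ undetermined. We determine it up to a term that stays bounded as $m$ grows. For normal observations this gives an explicit algorithm that is, as $N\to\infty$, within a factor $1+34/(m-1)$ of the optimum at every noise level. For every $m$ we also find the exact coefficient of the effort spent off the solution path.

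## 2. ALGORITHM BSA* IN TREE G

### 2.1. Statistic z and Constant κ

Let $G$ be a uniform $m$-ary tree of depth $N$, $m\ge2$. One leaf is the goal, and $l=(S_0,\dots,S_N)$ is the solution path. We identify a subtree with its root. There are two kinds of step, each of cost 1: *observing* a node, and *testing* whether a leaf is the goal.

**Hypothesis I:** Each observation of a node $u$ gives a new independent value, with law $P$ if $u\in l$ and law $Q$ if $u\notin l$. The laws are known, distinct and mutually absolutely continuous. The statistic $z=\ln(dP/dQ)$ has a finite second moment under both.

This is the form in which the hypothesis is used in the Lemma and Theorem 1 of [1], where a subtree supplies as many observations as its test requires. There $P=N(\mu_0,\sigma^2)$ and $Q=N(\mu_1,\sigma^2)$, which we call the *normal case*. We claim nothing for models in which a node carries one permanent value [7][8].

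An algorithm may be randomized, may make its steps anywhere in $G$, and may give up. It succeeds when it tests the goal. Its mean complexity (mean number of steps) and its error probability are taken for the worst position of the goal. Taking a uniformly random goal instead gives the same optimum, since any algorithm can be preceded by a random automorphism of $G$. Let $\Gamma_N(\alpha)$ be the infimum of the mean complexity at error probability at most $\alpha$, and let $\Gamma_N=\Gamma_N(0)$.

Put
$$D=E_Pz,\quad D'=-E_Qz,\quad \gamma=D'/D,\quad v=E_Pz^2/D^2,\quad v'=E_Qz^2/D'^2 .$$
The *score* of a sequence of observations is the sum of their values of $z$. We use two standard facts, for $y\ge0$.

(A) Under $P$, the mean time until the score exceeds $y$ is at most $y/D+v$. Under $Q$, the mean time until it falls below $-y$ is at most $y/D'+v'$. This is Wald's identity with Lorden's bound on the overshoot [9].

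(B) Under $Q$, the score ever reaches $y$ with probability at most $e^{-y}$. Under $P$, it ever falls to $-y$ with probability at most $e^{-y}$. This is the maximal inequality for the likelihood ratio.

**The leader rule**

Consider two sources, one with law $P$ and one with law $Q$, the two assignments being equally likely. A trial of the $Q$-source is a *mistake*. The *leader rule* always tries the source with the higher score, breaking ties by a random order drawn at the start. Let $\kappa_n$ be its mean number of mistakes in $n$ trials, and let $\kappa=\lim\kappa_n$.

(C) (Feldman [10].) Every rule, randomized or not, makes at least $\kappa_n$ mistakes on average in $n$ trials.

The constant $\kappa$ is finite. Indeed, let $-M$ be the lowest score along the whole sequence of the $P$-source. By (B), $EM\le1$. The $Q$-source is never tried after its score falls below $-M$, so (A) gives $\kappa\le1/D'+v'$.

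In the normal case let $b=2\sigma^2/(\mu_1-\mu_0)^2$, as in [1]. Then $D=D'=1/b$ and $v=v'=1+2b$. Whichever source is tried, the $P$-score minus the $Q$-score receives an increment with law $N(D,2D)$. With $\Phi$ the standard normal distribution function, it follows that
$$\kappa=\sum_{n\ge0}\Phi\big(-\sqrt{n/(2b)}\big),\qquad \max(b,\tfrac12)\le\kappa\le b+\tfrac12 .$$
The bounds compare the sum with its first term $\frac12$ and with the corresponding integral, which equals $b$.

### 2.2. Algorithm BSA*

Given a parameter $a\ge8$, set
$$h=\ln(am^2),\quad A=\ln(am),\quad t=(m-1)\kappa+h/D+v,\quad K=\lceil t\rceil .$$
The algorithm starts at the root and works in *rounds*. A round at the current node $u$ is as follows.

Step 1: If $u$ is a leaf, test it. Stop if it is the goal. Otherwise move to its parent and end the round.

Step 2: Give each successor of $u$ the score 0, and draw a random order for breaking ties.

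Step 3: Observe the successor with the highest score and update its score. If that score is now at least $h$, move to this successor and end the round.

Step 4: If $u$ is not the root and Step 3 has been executed a multiple of $K$ times in this round, *check* $u$. That is, observe $u$ itself, starting from score 0, until the score is at least $\ln2$ (pass) or at most $-A$ (fail). On failure, move to the parent of $u$ and end the round. In all other cases go to Step 3.

Note: BSA* stores only the address of $u$ and $O(m)$ numbers. The two boundaries of a check are deliberately unequal. A node on $l$ passes after a mean number of observations that is bounded in $m$, yet it fails with probability only $O(1/m)$.

### 2.3. The Mean Complexity of BSA*

**Lemma 1:** Suppose a search starts at the root of a tree whose goal has depth $N$. Each round before the goal is reached ends almost surely and moves along at most one edge. Suppose that, given the past,

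- the round fails to move toward the goal with probability at most $\varepsilon<\frac12$;
- it moves down into a node off $l$ with probability at most $\varepsilon'$;
- its mean cost is at most $r_1$ at a node on $l$, and at most $r_0$ at a node off $l$.

Then the goal is reached with probability one, at mean cost at most
$$N\,\frac{r_1+2\varepsilon'r_0}{1-2\varepsilon}.$$

Proof: The distance to the goal starts at $N$ and decreases on average by at least $1-2\varepsilon$ in each round. By optional stopping, the mean number of rounds is at most $N/(1-2\varepsilon)$. In the searches below only a round at the root may end without a move, and we use the lemma only for such searches. A round off $l$ therefore either moves down into a node off $l$, or moves up and undoes an earlier such move. So the number of rounds off $l$ is at most twice the number of these downward moves, and its mean is at most $2\varepsilon'N/(1-2\varepsilon)$. Adding the costs gives the bound. ∎

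**Lemma 2:** The rounds of BSA* satisfy Lemma 1 with
$$\varepsilon=\frac2{am},\quad \varepsilon'=\frac1{am},\quad r_1=t+\frac{\ln2}D+v,\quad r_0=2\Big(K+\frac A{D'}+v'\Big).$$
If only steps off $l$ are charged, $r_1$ may be replaced by $(m-1)\kappa$.

Proof: By (B), the score of some successor off $l$ reaches $h$ with probability at most $me^{-h}=\varepsilon'$.

Let $u\in l$ be an internal node. Draw in advance an infinite sequence of observations for each successor, and consider the successor on $l$ together with one other successor. Whenever one of these two is observed, it is the leader of the two. The other successor is therefore observed at most $\kappa$ times on average. By (A), the successor on $l$ is observed at most $h/D+v$ times on average.

So Step 3 is executed at most $t$ times on average, and the mean number of checks is at most $t/K\le1$. A check has mean length at most $(\ln2)/D+v$ and fails with probability at most $e^{-A}=1/(am)$. This gives $r_1$, $\varepsilon$ and the last assertion.

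Let $u\notin l$ be an internal node. Only a downward move leads away from the goal. Each check passes with probability at most $\frac12$ and has mean length at most $A/D'+v'$. Hence on average at most two batches are begun, each consisting of at most $K$ executions of Step 3 and one check. This gives $r_0$. At a leaf off $l$ the round costs $1\le r_0$ and moves toward the goal. ∎

**Theorem 1:** Under Hypothesis I, BSA* with $a=8$ finds the goal with probability one. Its mean complexity is at most
$$1+\Big((m-1)\kappa+\frac{2\ln m}D+C_0\Big)N,$$
where $C_0$ depends only on $P$ and $Q$. In the normal case we may take $C_0=17b+5$.

Proof: Here $1/(1-2\varepsilon)\le1+1/m$ and $2\varepsilon'=1/(4m)$. Put $y=r_1-t+r_0/(4m)$. Apart from the final test, Lemmas 1 and 2 bound the mean cost per level by
$$(1+1/m)(t+y)\le t+t/m+\tfrac32y .$$
Now $t=(m-1)\kappa+(2\ln m)/D+(\ln8)/D+v$, while $t/m$ and $y$ are bounded in $m$. This proves the first assertion.

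In the normal case, use $\kappa\le b+\frac12$, $\ln(8m^2)/m\le1.74$ and $\ln(8m)/(2m)\le0.7$. They give
$$(\ln 8)/D+v\le4.08b+1,\qquad t/m\le3.74b+1,$$
$$r_1-t\le2.7b+1,\qquad r_0/(4m)\le3.07b+1 .$$
So we may take any $C_0\ge4.08b+1+3.74b+1+\frac32(5.77b+2)$, and $17b+5$ suffices. ∎

### 2.4. The Lower Bound

Fix any algorithm that finds the goal with probability one, and let the goal be uniformly random. For a depth $i\le N-2$ define three mean values:

- $R_i$, the number of observations of $S_{i+1}$;
- $w_i$, the number of observations of the other $m-1$ successors of $S_i$;
- $W_i$, the number of steps made strictly below these other successors.

No step is counted twice, even when $i$ varies, and $w_i+W_i$ counts only steps off $l$. Fix $i$, drop the subscript, and put $H=N-i-1$ and $n=m^{H-1}$.

**The decoy paths**

We generate the goal in the following way. Choose a node $u$ of depth $i$ uniformly. Below each of its successors $x_1,\dots,x_m$ choose independently a uniform leaf, obtaining $g_1,\dots,g_m$. Finally choose $j$ uniformly and let $g_j$ be the goal.

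Let $l_k$ be the path from $x_k$ to $g_k$. Let $Y_k$ be the number of observations on $l_k$ strictly below $x_k$. Let $I_k=1$ if $g_k$ is tested, and $I_k=0$ otherwise.

Given $u$, $j$ and $g_j$, the run of the algorithm is independent of $g_k$ for $k\ne j$. An observation strictly below $x_k$ thus lies on $l_k$ with probability at most $1/m$. A test below $x_k$ hits $g_k$ with probability $m^{-H}=1/(mn)$. Therefore
$$E\sum_{k\ne j}(Y_k+nI_k)\le W/m. \tag{1}$$

**Lemma 3:** $w+W/m\ge(m-1)\kappa_n$.

Proof: Fix $u,g_1,\dots,g_m$ and two indices $j\ne k$. Suppose the goal is $g_j$ or $g_k$ with equal probabilities. We turn the algorithm into a rule for $n$ trials of two sources.

An observation on $l_j$ is a trial of the first source, and an observation on $l_k$ is a trial of the second. Every other observation has the same known law under both hypotheses, so the rule can simulate it. Tests of leaves other than $g_j,g_k$ are negative. When the algorithm first tests $g_j$ or $g_k$, the rule abandons it and spends all remaining trials on the corresponding source. This happens almost surely unless the $n$ trials are used up first.

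If the goal is $g_j$, the number of mistakes is at most the number of observations of $x_k$ plus $Y_k+nI_k$. The symmetric bound holds if the goal is $g_k$. By (C), the means of these two bounds add up to at least $2\kappa_n$. Sum over the $\binom m2$ pairs, divide by $m$, average over $u,g_1,\dots,g_m$, and apply (1). ∎

**Lemma 4:** Let $q=\lceil1/(D+D')\rceil$ and $\theta=1/(3+3\gamma)$. If the mean complexity is finite and $n\ge q$, then
$$R+\frac{\gamma w}{m-1}+\frac W2\ge\frac{2\ln(\theta m)-1}{D}.$$

Proof: Fix $u,g_1,\dots,g_m$. Interrupt the algorithm the first time that, for some $k$, it is about to test $g_k$ or to make its $q$-th observation on $l_k$ strictly below $x_k$. Let $J$ be this index $k$. The interruption occurs almost surely, and all tests before it are negative whichever of $g_1,\dots,g_m$ is the goal.

Let $\eta$ be the overall probability that $J$ is not the index of the goal. If $J=k$, then $Y_k\ge q$ or $I_k=1$ in the uninterrupted run. Since $n\ge q$, (1) gives
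$$\eta\le \frac{W}{mq}. \tag{2}$$

Let $\Pr_j$ be the law of the interrupted run when the goal is $g_j$. We use the change-of-measure inequality [11, Lemma 1]. It states that, at an almost surely finite stopping time, the sum over sources of (mean number of trials) × (divergence between the two laws of the source) is at least
$$\mathrm{kl}(p,p')=p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'},$$
where $p,p'$ are the probabilities of any event under the two hypotheses.

Under $\Pr_j$ and $\Pr_k$ the laws of the observations differ only on $l_j$ and $l_k$. On each of these paths at most $q-1$ observations have been made below the top node, and $(D+D')(q-1)<1$. Hence
$$D\,E_j[\text{observations of }x_j]+D'\,E_j[\text{observations of }x_k]+1\ \ge\ \mathrm{kl}\big(\Pr\nolimits_j(J=j),\Pr\nolimits_k(J=j)\big).$$

For every real $\lambda$, Jensen's inequality gives
$$\mathrm{kl}(p,p')\ge\lambda p-\ln(1-p'+p'e^\lambda)\ge\lambda p-p'e^\lambda .$$
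Average over $j\ne k$ and over $u,g_1,\dots,g_m$. The two probabilities average to $1-\eta$ and $\eta/(m-1)$, so
$$DR+\frac{D'w}{m-1}+1\ \ge\ \lambda-\eta\Big(\lambda+\frac{e^\lambda}{m-1}\Big).$$

Take $\lambda=2\ln(\theta m)$. Then $\lambda\le\frac2e\theta m$ and $e^\lambda/(m-1)\le2\theta^2m\le\frac23\theta m$. The bracket is thus at most $\frac32\theta m$. By (2), the subtracted term is at most
$$\tfrac32\theta W/q\le\tfrac32\theta(D+D')W=DW/2 .$$
Dividing by $D$ completes the proof. ∎

**Theorem 2:** Assume Hypothesis I and let $m\ge2$ be fixed.

(i) We have
$$\liminf_{N\to\infty}\frac{\Gamma_N}N\ \ge\ (m-1-\gamma)\kappa+\frac{2\ln m-2\ln(3+3\gamma)-1}{D}.$$
In the normal case the right side is at least $(m-2)\kappa+b(2\ln m-5)$.

(ii) Let $\Omega_N$ be the infimum of the mean number of steps off $l$, over algorithms that find the goal with probability one. Then $\Omega_N/N\to(m-1)\kappa$.

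Proof: (i) If $\gamma>m-1$, the right side is negative and there is nothing to prove. Otherwise multiply Lemma 3 by $1-\gamma/(m-1)\in[0,1]$ and add Lemma 4. Since $\frac12+\frac1m\le1$, we get
$$R_i+w_i+W_i\ge(m-1-\gamma)\kappa_n+\frac{2\ln(\theta m)-1}D,\qquad n=m^{N-i-2}.$$
This holds for all but a bounded number of depths $i$. Sum over $i$ and use $\kappa_n\to\kappa$. In the normal case $\gamma=1$ and $2\ln6+1<5$.

(ii) Summing Lemma 3 over $i$ gives $\liminf\Omega_N/N\ge(m-1)\kappa$. By Lemmas 1 and 2,
$$\frac{\Omega_N}N\le\frac{(m-1)\kappa+2r_0/(am)}{1-4/(am)} .$$
Since $r_0=O(\ln a)$, the right side tends to $(m-1)\kappa$ as $a\to\infty$. ∎

**Corollary:** In the normal case, as $N\to\infty$, the mean complexity of BSA* with $a=8$ is within a factor $1+34/(m-1)$ of $\Gamma_N$, for every $b>0$.

Proof: The coefficients in Theorems 1 and 2(i) differ by at most $\kappa+22b+5\le34\kappa$, because $\kappa\ge\max(b,\frac12)$. By Theorem 2(ii), $\liminf\Gamma_N/N\ge(m-1)\kappa$. ∎

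Note: The proofs explain the factor 2 in $2\ln m$. One $\ln m$ is needed to single out a successor among $m$. The other is needed because a wrong move wastes on the order of $m$ steps, so wrong moves must have probability of order $1/m$.

### 2.5. Comparison to Recent Results

Theorem 1 of [1] gives mean complexity about $\frac12mb|\ln\alpha|N^2$, with positive error probability. Zhang and Zhang [2] later obtained $O(N\ln N)$.

The linear order is already known. It comes from the backtracking walk of Feige, Raghavan, Peleg and Upfal [3], on which Lemma 1 is modelled. The closest work is that of Wang, Cohen and Zhao [4]. They treat our observation model on a binary tree, with laws that may depend on the depth and with no goal test. For a fixed error probability they prove a bound $O(N)$ with an unspecified constant, and they show that this order is optimal.

For binary answers that are wrong with probability $(1-\epsilon)/2$, the edge-query bound of Dereniowski et al. [5] gives $O(\epsilon^{-2}m(\ln m)^2N)$ on $G$. Chiu and Javidi [6] give an explicit upper bound on the coefficient for $m=2$ and binary observations. The usual lower bound from channel capacity has a coefficient that grows only like $\ln m$. We know of no earlier result that identifies either term of $(m-1)\kappa+(2\ln m)/D$, or the exact limit in Theorem 2(ii).

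Sampling the leader is an old idea in one-level problems: see Feldman [10], Rodman [12] and Zigangirov [13]. A search tree adds the difficulty that an algorithm can learn about one level by observing deeper ones. Inequality (1) is what controls this. In Section 3, the halving of a list follows edge search in trees [14], and giving up with probability $\alpha$ is a device from noisy binary search [15].

For small $m$ our two explicit bounds on the total cost are far apart. The next section shows that an exact coefficient exists for every $m$, although we have no closed form for it.

## 3. THE OPTIMAL SEARCH FOR A GIVEN m

In this section $m,P,Q$ are fixed, and the constants in $O(\cdot)$ may depend on them.

**Cutting a search into blocks**

Take an algorithm that finds a uniformly random goal with probability one, and let it toss all its coins at the start. For $d<N$, let $\tau_d$ be the index of its first step strictly below $S_d$. Let $\tau_N$ be the index of the test of the goal. Let $\mathcal F_d$ be generated by the coins, $S_d$, and all outcomes before step $\tau_d$. Both $\tau_d$ and $\mathcal F_d$ increase with $d$.

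**Lemma 5:** Let $d+n\le N$, $n\geq 1$ and $X=\tau_{d+n}-\tau_d+1$. Then $E[X\mid\mathcal F_d]\ge\Gamma_n$, and for every integer $L\ge1$,
$$E[\min(X,L)\mid\mathcal F_d]\ge\frac{\Gamma_n}{1+m^n/L}.$$

Proof: The outcomes before step $\tau_d$ depend on the goal only through $S_d$. So, given $\mathcal F_d$, the node $S_{d+n}$ is uniform among the descendants of $S_d$ at depth $d+n$. Regard it as the goal of a tree of depth $n$.

Continue the algorithm from step $\tau_d$. Steps that are not strictly below $S_d$ have known laws and can be simulated. Replace a step strictly below a leaf $x$ of the small tree by a test of $x$. If this test is negative, the outcome of the original step can also be simulated. We obtain an algorithm of depth $n$ that finds its goal in at most $X$ steps. This proves the first assertion.

Alternatively, interrupt this algorithm after $L$ steps and test all $m^n$ leaves. Conditionally on $\mathcal F_d$, this gives
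$$\Gamma_n\le E\min(X,L)+m^n\Pr(X>L)\le(1+m^n/L)\,E\min(X,L).\qquad∎$$

**Rounds with look-ahead**

**Lemma 6:** For all large $n$ and all $k\ge1$,
$$\Gamma_{kn}\le1+k\big(\Gamma_n+O(\sqrt n\ln^2n)\big).$$

Proof: A *question* about a node $x$ decides whether $x\in l$ from the sign of the score of $O(\ln n)$ observations. Since $E_Qe^{z/2}=E_Pe^{-z/2}<1$, its error probability can be made at most $n^{-4}$.

A list of at most $s=\lceil\sqrt n\rceil$ nodes of equal depth can be *screened* with $O(\ln n)$ questions. While at least two members remain, take the deepest node whose subtree holds more than half of them. One of its successors $x$ holds a fraction between $1/(2m)$ and $1/2$. Ask about $x$, and keep the members on the side indicated by the answer. When one member remains, ask about it and return it if the answer is yes. If all answers are right, the screening returns the member on $l$ when there is one, and nothing otherwise.

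View $G$ as an $m^n$-ary tree of depth $k$. Let $\mathcal B$ be an error-free algorithm of depth $n$ with mean complexity at most $\Gamma_n+1$. This is $O(n)$ by Theorem 1. A round at a leaf is as in Step 1 of BSA*. A round at an internal node $u$ is as follows.

Run $\mathcal B$ on the $n$ levels below $u$, in batches of $s$ steps. Answer all its tests "no", and list the nodes it tests. If this leaves $\mathcal B$ without an instruction, let it observe $u$. After each batch, screen the list of that batch, and move to the returned node if there is one. After $n$ batches without a move, go to the parent of $u$ in the $m^n$-ary tree, or stay if $u$ is the root.

A round asks $O(n\ln n)$ questions, so all answers are right except with probability at most $n^{-2}$. A batch with its screening costs at most $s+O(\ln^2n)$. Thus Lemma 1 applies with $\varepsilon'=n^{-2}$ and $r_0=O(n^{3/2})$.

If $u\in l$, then $\mathcal B$ tests the correct descendant of $u$ at a time $T$ with $ET\le\Gamma_n+1$. If all answers are right and $T\le ns$, the round moves there after $\lceil T/s\rceil$ batches. So we may take
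$$\varepsilon=n^{-2}+\frac{\Gamma_n+1}{ns}=O(n^{-1/2}),$$
$$r_1=\Big(\frac{\Gamma_n+1}s+1+\frac1n\Big)\big(s+O(\ln^2n)\big)=\Gamma_n+O(\sqrt n\ln^2n).$$
Lemma 1 now gives the result. ∎

**Theorem 3:** Under Hypothesis I, for every $m\ge2$ there is a constant $c=c(m,P,Q)$ such that
$$cN-O(\sqrt N\ln^2N)\le\Gamma_N\le cN+1 ,$$
and $\Gamma_N(\alpha)/N\to(1-\alpha)c$ for every fixed $\alpha\in[0,1)$. Moreover,
$$\Big|\,c-(m-1)\kappa-\frac{2\ln m}D\,\Big|$$
is bounded by a constant depending only on $P$ and $Q$. In the normal case,
$$(m-2)\kappa+b(2\ln m-5)\ \le\ c\ \le\ (m-1)\kappa+b(2\ln m+17)+5 .$$

Proof: Apply Lemma 5 to two consecutive blocks of depths $n$ and $n'$. They share one step, so $\Gamma_{n+n'}\ge\Gamma_n+\Gamma_{n'}-1$. Thus $\Gamma_n-1$ is superadditive, and by Fekete's lemma
$$c=\lim\Gamma_n/n=\sup\,(\Gamma_n-1)/n$$
exists. Theorems 1 and 2 give the bounds on $c$. Letting $k\to\infty$ in Lemma 6 gives $cn\le\Gamma_n+O(\sqrt n\ln^2n)$. This proves the estimate for $\Gamma_N$.

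Giving up at once with probability $\alpha$ shows that $\Gamma_N(\alpha)\le(1-\alpha)\Gamma_N$.

For the converse, take an algorithm with finite mean complexity and error probability at most $\alpha$. Complete it by testing all leaves whenever it gives up. Fix $n$, and choose $L$ so that $\Gamma_n/(1+m^n/L)\ge\Gamma_n-1$. Put
$$k=\lfloor N/n\rfloor,\qquad X_j=\tau_{(j+1)n}-\tau_{jn}+1\quad(0\le j<k).$$
The variable $\min(X_j,L)$ is $\mathcal F_{(j+1)n}$-measurable. By Lemma 5, its mean given $\mathcal F_{jn}$ is at least $\Gamma_n-1$. Since $\tau_N\ge\sum_j(X_j-1)$, Azuma's inequality gives
$$\Pr\big(\tau_N<k(\Gamma_n-3)\big)\le e^{-k/(2L^2)} .$$
Whenever the original algorithm succeeds, it makes $\tau_N$ steps. Therefore
$$\liminf_{N\to\infty}\Gamma_N(\alpha)/N\ge(1-\alpha)(\Gamma_n-3)/n .$$
Let $n\to\infty$. ∎

Note: By Theorem 3, the optimum for one tree of depth $n$ determines $c$ to within $O(n^{-1/2}\ln^2n)$. By Lemma 6, backtracking with look-ahead $n$ attains $c$ to the same accuracy at all large depths divisible by $n$.

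## 4. SEARCH WITHOUT A GOAL TEST

Suppose now, as in [4], that tests are unavailable. The algorithm may only observe, and it must finally name a leaf. It errs if this leaf is not the goal.

**Theorem 3':** Under Hypothesis I, for fixed $m\ge2$ and fixed $0<\alpha<1$, the least mean number of observations at error probability at most $\alpha$ is asymptotic to $(1-\alpha)cN$, with the constant $c$ of Theorem 3.

Proof: Testing the named leaf turns such an algorithm into one of the earlier kind, at the cost of one step. So the lower bound follows from Theorem 3.

For the upper bound, run a single round of Lemma 6 at the root, with $n=N$, and name the returned leaf (any leaf if none is returned). This round makes no real tests. Its mean cost is at most $cN+o(N)$, and it names the goal except with probability $\varepsilon=O(N^{-1/2})$. For large $N$, skip the round with probability $\alpha-\varepsilon$ and name any leaf. The error probability is then at most $\alpha$, and the mean cost is at most $(1-\alpha)cN+o(N)$. ∎
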